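# Limits of counterfactual inference in sequential experiments with dependent time factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwivedi, Tian, Tomkins, Klasnja, Murphy and Shah showed that nearest neighbors can estimate the counterfactual mean of one unit at one time without knowing the adaptive treatment policy. They require i.i.d. latent time factors and exploration at rate $T^{-\beta}$ with $\beta<1/2$, and they leave open whether the first condition can be dropped. We determine the cost of dropping it, for all estimators, when the horizon $T$ is much larger than the number of units $N$. The critical exploration exponent falls to $1/4$. Below it, if the policy ignores the outcomes at the target time, the nearest neighbor rate $N^{-2/(2+D)}$ for neighborhoods of dimension $D$ is replaced by the exact minimax rate $N^{-2\alpha/(2\alpha+D)+o(1)}$, where $\alpha=1-4\beta$. A nearest neighbor rule built on high moments attains it. If the policy can react to those outcomes, the optimal exponent is of order one over the rank, even when $D=1$. The lower bounds hold with Gaussian noise and stationary, 1-dependent time factors.

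## 1. Introduction

Mobile health trials and online platforms often assign treatments with a learning algorithm, and the analyst may be unable to reconstruct the assignment probabilities. Dwivedi et al. [1] showed that counterfactual means can still be estimated for individual units and times.

In their bilinear model, unit $j\in[N]$ receives treatment $A_{j,s}\in\{0,1\}$ at time $s\in[T]$, and the analyst observes $Y_{j,s}=Y_{j,s}^{(A_{j,s})}$. The potential outcomes under treatment 1 are
$$Y^{(1)}_{j,s}=\langle u_j,v_s\rangle+\varepsilon_{j,s},\qquad u_j,v_s\in\mathbb R^d. \tag{1}$$
Suppose that every treatment probability is at least $p=T^{-\beta}$, with a constant floor at the target time. Suppose also that a fraction $\varphi(h)$ of the units lie within distance $h$ of the target unit. Up to logarithms, [1, Thm. 3.1] bounds the squared error of nearest neighbors by
$$h^2+\frac1{N\varphi(h)}+\frac1{p\sqrt T}+\text{a feedback term}. \tag{2}$$
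The last term accounts for the policy's reaction to the noise at the target time. For regular unit distributions it vanishes as $T\to\infty$.

The proof uses i.i.d. time factors, which the policy cannot forecast. The authors regard this as restrictive for their applications. They relax it for known policies that treat units separately, report favorable simulations with autoregressive factors, and leave policies that pool across units open [1, App. G.3]. We ask how much of (2) any estimator can retain.

Other refinements of nearest neighbors [2, 3, 4] concern non-adaptive sampling. Two further lines of work might suggest that little is lost. In semi-random matrix completion, unknown sampling probabilities above a floor are essentially harmless when every row and column has many observations [5, 6]. In one-sided completion, unit factors can be recovered from very sparse columns when sampling is independent of the matrix [7, 8]. Our regime has both unknown probabilities and sparse columns. Extra information chosen by an adversary is known to shift the community detection threshold by a constant [9], and mean estimation under a sampling floor is studied in [10]. We know of no earlier minimax lower bound for the present problem.

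**Our contributions.** Write $\alpha=1-4\beta$.

1. For policies that ignore the outcomes at the target time, the term $h^2$ in (2) must be replaced by $h^{2\alpha}$. Our upper and lower bounds hold for every function $\varphi$, and their exponents match as $\log N/\log T\to0$ (Thms. 3.1 and 3.2).
2. In the same regime, no estimator is consistent for $\beta>1/4$, even if half of the units are exact copies of the target (Thm. 3.3(a)).
3. For uniformly distributed unit factors, every estimator suffers the curse of dimensionality once $Np$ is polynomially small (Thm. 3.3(b)).
4. With feedback from the target time, this curse is governed by the rank $d$, even when the target's neighborhoods are one-dimensional (Thm. 3.4).

**Organization.** Sec. 2 gives the model and the estimator. Sec. 3 states the results and explains the proofs, and Sec. 4 describes variants. Full proofs are in the appendices.

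**Notation.** The standard basis of $\mathbb R^d$ is $\mathbf e_1,\dots,\mathbf e_d$. The matrix $U$ has rows $u_j^\top$, and $U_S$ keeps the rows in $S$. The letters $Z,Z'$ denote independent standard normal variables. Constants $c,C>0$ depend only on the fixed parameters $d,\lambda,\beta,b$.

## 2. Problem set-up and algorithm

The estimand is $\theta=\langle u_1,v_1\rangle$. As in [1], we condition on $(u_1,v_1)$, so these are fixed unknown vectors. Throughout, $d\ge3$, $T$ is sufficiently large, and
$$p=T^{-\beta}\ \ (0<\beta<1),\qquad \log^2T\le N\le T,\qquad \nu=\frac{\log N}{\log T}.$$

### 2.1 Data generating mechanism

**Assumption 1 (Sequential policy).** At time 1, units are treated independently with probability $1/2$. At each later time they are treated independently, using fresh randomness, with probabilities $\pi_{s,j}\ge p$ that are functions of the observed history. The analyst does not know these functions.

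We call the policy *held-out* if these functions do not involve the outcomes at time 1.

**Assumption 2 (Noise).** The $\varepsilon_{j,s}$ are i.i.d. $\mathcal N(0,1)$, independent of the factors and of the potential outcomes under control.

**Assumption 3 (Unit factors).** All $u_j$ lie in the unit ball. The vectors $u_2,\dots,u_N$ are i.i.d. and independent of the time factors, and
$$\mathbb P(\|u_j-u_1\|\le h)\ge\varphi(h)\qquad\text{for }h\in[0,1].$$
Here the *profile* $\varphi:[0,1]\to[0,1/2]$ is a given nondecreasing function, which may vary with $N$ and $T$.

**Assumption 4 (Time factors).** All $v_s$ lie in the unit ball. With probability at least $1-1/T$, we have $T^{-1}\sum_{s\ge2}v_sv_s^\top\succeq\lambda I$, where $0<\lambda\le1/(20d)$ is fixed.

Assumption 4 replaces the i.i.d. condition of [1]. Gaussian noise is covered by [1, App. G.1]. All potential outcomes are generated before the experiment, and those under control are otherwise unrestricted.

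Let $\mathfrak R(\varphi)=\inf_{\hat\theta}\sup\mathbb E(\hat\theta-\theta)^2$, where the supremum is over all experiments satisfying Assumptions 1–4. Let $\mathfrak R^{\rm ho}(\varphi)\le\mathfrak R(\varphi)$ be the same risk over held-out policies.

### 2.2 Algorithm

For an integer $k\ge1$, define the rescaled Hermite polynomial $\psi_k(y)=\mathbb E(y+\mathrm i\sqrt2Z')^{2k}$ and the dissimilarity
$$\rho_k(j,l)=\frac1T\sum_{s=2}^TA_{j,s}A_{l,s}\,\psi_k(Y_{j,s}-Y_{l,s}).$$
Among the units $j\ne1$ treated at time 1, select the $m$ with smallest $\rho_k(1,j)$, breaking ties by index. The estimate $\hat\theta_{k,m}$ is the average of their outcomes at time 1, clipped to $[-1,1]$. It is $0$ if fewer than $m$ units are available.

Since $\psi_1(y)=y^2-2$, the case $k=1$ is close to the rule in [1].

### 2.3 Two illustrative examples

**Example 1 (Discrete units).** With $M\ge2$ equally likely types, one can take $\varphi\equiv1/M$.

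**Example 2 (Neighborhoods of dimension $D$).** Here $\varphi(h)=c_0h^D$ for a constant $c_0\le1/2$. The uniform distribution on a cube has $D=d$.

## 3. Main results

### 3.1 Non-asymptotic guarantee

With $r=3\log N$, set
$$\gamma_k=\frac{6\sqrt r\,(36kr)^k}{\sqrt T},\qquad \Delta_k(h)^2=\frac2\lambda\left(\frac{4(h^{2k}+2\gamma_k)}{\lambda p^2}\right)^{1/k},\qquad \eta=\frac1N+\frac1T+N^2e^{-\lambda p^2T/16}.$$

**Theorem 3.1 (Error bound for $\hat\theta_{k,m}$).** Suppose Assumptions 1–4 hold, the policy is held-out, and $1\le m\le(N-1)\varphi(h)/4$. Then
$$\mathbb E(\hat\theta_{k,m}-\theta)^2\le2\Delta_k(h)^2+\frac8m+4\eta.$$
Moreover, if $\beta<1/4$, $0<h\le1/2$ and $k=k(h):=\lceil\log T/(4\log(1/h))\rceil$, then
$$\Delta_k(h)^2\le C\log^3T\cdot h^{2\alpha/(1+4\log(1/h)/\log T)}. \tag{3}$$

In Example 1, taking $k=1$ and $h=0$ gives the error $T^{-(1-4\beta)/2}+M/N$ up to logarithms. The corresponding bound in [1] is $T^{-(1-2\beta)/2}+M/N$.

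### 3.2 The matching lower bound

Define
$$\mathcal E(\varphi)=1\wedge\inf_{0\le h\le1}\left\{h^{2\alpha}+\frac1{N\varphi(h)}\right\}.$$

**Theorem 3.2 (Minimax rate for held-out policies).** Let $\beta<1/4$ and $\nu\le\beta/3$. For every profile $\varphi$,
$$c\,\mathcal E(\varphi)^{(\alpha+6\nu)/\alpha}\ \le\ \mathfrak R^{\rm ho}(\varphi)\ \le\ C\log^3T\cdot\mathcal E(\varphi)^{\alpha/(\alpha+2\nu)}.$$

The next result covers every polynomially small value of $Np$. Let $\mathfrak R^{\rm unif}$ be the minimax risk over held-out policies when $u_2,\dots,u_N$ are known to be uniform on $[0,d^{-1/2}]^d$ and $u_1$ lies in that cube.

**Theorem 3.3 (Inconsistency and the curse of dimensionality).** Suppose $Np\le T^{-b}$ for a fixed $b\in(0,1/2]$, and let $R=\lfloor1/(2b)\rfloor$.

(a) If $b>1/4$, then $\mathfrak R^{\rm ho}(\varphi)\ge c$ for every profile $\varphi$.

(b) If $d\ge R$, then $\mathfrak R^{\rm unif}\ge cN^{-2(R-1)/(d-R+1)}$.

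For fixed $0<\nu<\beta<1/4$, part (b) and Thm. 3.1 show that the optimal exponent for the cube is of order $1/d$. So the dependence on dimension in [1, Cor. 1(b)] becomes unavoidable, although the model is bilinear.

Call a sequence of experiments *long* if $\nu\to0$ and $\log N/\log\log T\to\infty$. Evaluating $\mathcal E(\varphi)$ gives the following.

**Corollary 1.** Consider long experiments.

(a) If $\beta<1/4$, then $\mathfrak R^{\rm ho}=N^{o(1)}\min(1,M/N)$ in Example 1, and in Example 2
$$\mathfrak R^{\rm ho}=N^{-\frac{2(1-4\beta)}{2(1-4\beta)+D}+o(1)}.$$

(b) If $\beta>1/4$, the minimax risk is bounded away from zero in both examples.

The rate in Example 2 is that of regression for a Hölder function of order $1-4\beta$. For every $\beta>0$ it is polynomially slower than the rate $N^{-2/(2+D)}$ given by (2), which it approaches as $\beta\downarrow0$.

### 3.3 Feedback from the target time

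The exponent in Cor. 1 does not depend on the rank. This fails without the restriction to held-out policies.

**Theorem 3.4 (Minimax rate with feedback).** Let $\varphi(h)=h/3$ and $\beta<1/4$. With $b$ and $R$ as in Thm. 3.3, and $d>R$,
$$\frac{c}{\log N}\,N^{-2R/(d-R)}\ \le\ \mathfrak R(\varphi)\ \le\ C\log^3T\cdot N^{-\alpha^2/(50d)}.$$

For the unit distribution used in this lower bound, (2) gives the exponent $2/3$ in long experiments with i.i.d. time factors. Cor. 1 gives $2\alpha/(2\alpha+1)$ with dependent time factors and no feedback. With both dependence and feedback, the exponent tends to zero as $d$ grows.

**Remark 1 (Very little dependence is needed).** All our lower bounds are witnessed by experiments in which:

- treatment probabilities lie in $[p,1/2]$;
- the control outcomes follow a bilinear model with i.i.d. $\pm1$ noise;
- from time 2 on, the time factors of each treatment separately are i.i.d.;
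- the joint process of the two treatments' time factors is stationary and 1-dependent.

There is no conflict with [1], whose proof uses that the joint process is i.i.d.

### 3.4 Proof sketch

A policy that forecasts $v_s$ can choose when two units are treated together. For units at distance $h$, the statistic $\rho_k$ can then be as large as $h^{2k}$. For units at distance $\delta$, exploration guarantees only about $p^2\delta^{2k}$. The noise is about $T^{-1/2}$. These three quantities coincide when $h^{2k}=T^{-1/2}$ and $\delta=h^{1-4\beta}$, which gives the upper bound.

For the lower bound, the policy must hide exploratory observations that it cannot delete. It adds observations at times when the two candidate models have identical means. Polynomial extrapolation makes these cancel many moments of the exploratory data, and inclusion–exclusion does so for all treated sets at once. Observations of pure noise conceal the remainder.

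Several ingredients are borrowed. Hermite estimators and moment matching for Gaussian mixtures are classical [11, 12], and fractional exponents are familiar from analytic extrapolation [13]. Randomizing over an unknown assignment rule follows Robins and Ritov [14]. Cao, Liang and Valiant [8] observed that incorrect factors can fit sparse columns when sampling may depend on the matrix. Lem. D.1 achieves this in distribution, with noise and under an exploration floor.

## 4. Extensions

**Recorded probabilities.** If the $\pi_{s,j}$ are known, keep each treated observation after time 1 with probability $p/\pi_{s,j}$. The retained entries form a completely random sample, even for a pooled policy. The usual distance argument then gives (2) without its feedback term. The losses above therefore come from not knowing which observations were exploratory.

**Non-adaptive schedules.** The designs behind Thms. 3.2 and 3.3(a) use neither the other units' factors nor any outcome. Conditioning on the seeds $\zeta_s$ of App. B makes the time factors deterministic and fixes all probabilities in advance. These two bounds thus also hold for semi-random matrix completion, with no use of the control outcomes.

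**Intervals.** Each lower bound compares two mixtures at total variation distance at most $3/4$. Under either mixture, an interval with uniform 95% coverage contains both target values with probability at least $0.15$. Its worst-case expected length is therefore at least a constant times the square root of the stated lower bound.

## 5. Conclusion

The i.i.d. assumption on time factors in [1] cannot be replaced by a mixing condition when the policy is unknown. Without it, the critical exploration exponent in long experiments is halved, and neighbors at distance $h$ can be confused with units at distance $h^{1-4\beta}$.

Some questions remain. The exponents in Thm. 3.2 match only as $\nu\to0$, and those in Thms. 3.3(b) and 3.4 are determined only up to factors independent of $d$. Our lower bounds need $Np\to0$, and for $k>1$ the estimator uses the Gaussian noise law.

## Appendix A. Proof of Thm. 3.1 and the other upper bounds

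**Lemma A.1.** Under Assumptions 1–4, for each $k$, with probability at least $1-\eta$ all pairs $j\ne l$ satisfy
$$\frac{\lambda p^2}4\left(\frac{\lambda\|u_j-u_l\|^2}2\right)^k-\gamma_k\ \le\ \rho_k(j,l)\ \le\ \|u_j-u_l\|^{2k}+\gamma_k. \tag{4}$$

*Proof.* Condition on all factors and control potential outcomes. Put $a_s=\langle u_j-u_l,v_s\rangle\in[-2,2]$. Since $Z+\mathrm iZ'$ is rotation invariant,
$$\mathbb E\psi_k(a_s+\sqrt2Z)=\mathbb E\big(a_s+\sqrt2(Z+\mathrm iZ')\big)^{2k}=a_s^{2k}.$$
Jensen's inequality and $\|Z\|_{L^n}\le\sqrt n$ give
$$\|\psi_k(a_s+\sqrt2Z)\|_{L^r}\le(2+4\sqrt{kr})^{2k}\le(36kr)^k.$$
Hence $X_s=A_{j,s}A_{l,s}\{\psi_k(Y_{j,s}-Y_{l,s})-a_s^{2k}\}$ are martingale differences with $\|X_s\|_{L^r}\le2(36kr)^k$.

For martingale differences and $r\ge2$, Rio's inequality [15, Thm. 2.1] states that $\|\sum X_s\|_{L^r}^2\le(r-1)\sum\|X_s\|_{L^r}^2$. By Markov's inequality, $|T^{-1}\sum X_s|\le\gamma_k$ except with probability $e^{-r}=N^{-3}$. This gives the upper bound in (4).

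On the event in Assumption 4, at least $\lambda T/2$ times $s$ have $a_s^2\ge\lambda\|u_j-u_l\|^2/2$. At each of them, both units are treated with conditional probability at least $p^2$. By binomial domination and the Chernoff bound, this happens at least $\lambda p^2T/4$ times, except with probability $e^{-\lambda p^2T/16}$. All other terms $A_{j,s}A_{l,s}a_s^{2k}$ are nonnegative, which gives the lower bound. A union bound over pairs finishes the proof. ∎

### A.1 Proof of Thm. 3.1

The number of units $j\ne1$ that are treated at time 1 and lie within $h$ of $u_1$ is binomial with mean at least $2m$. It is at least $m$ except with probability $e^{-m/4}\le3/(2m)$. On this event and (4), every selected unit has $\rho_k(1,j)\le h^{2k}+\gamma_k$, and hence $\|u_j-u_1\|\le\Delta_k(h)$.

For a held-out policy, the selected set is independent of the noise at time 1. The averaged noise therefore has second moment at most $1/m$. The loss is at most 4 on the exceptional events, and the risk bound follows.

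For (3), the choice $k=k(h)$ gives $h^{2k}\le T^{-1/2}\le\gamma_k$ and $k\le C\log T$. Since $p^2\sqrt T=T^{\alpha/2}$, we obtain $\Delta_k(h)^2\le C\log^3T\cdot T^{-\alpha/(2k)}$. Now use $k\le1+\log T/(4\log(1/h))$. ∎

### A.2 Upper bound in Thm. 3.2

Write $\mathcal E=\mathcal E(\varphi)$ and note that $\mathcal E\ge1/N$. We may assume that $\mathcal E$ is below a small constant. Let $h^{2\alpha}=2\mathcal E$. Monotonicity of $\varphi$ gives $N\varphi(h)\ge1/(2\mathcal E)$, and we have $4\log(1/h)/\log T\le2\nu/\alpha$. Apply Thm. 3.1 with $k=k(h)$ and $m=\lfloor(N-1)\varphi(h)/4\rfloor$, noting that $\eta\le3/N$. ∎

### A.3 Upper bound in Thm. 3.4

We smooth the outcomes at time 1 before averaging them. As in the sandwich argument of [1], the noise is controlled on sets determined by the factors.

Let $a=\alpha/5$ and $\Delta(h)=\Delta_{k(h)}(h)$. By (3), $\Delta(h)^2\le Ch^{2a}\log^3T$ for $1/T\le h\le1/2$. Put
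$$h_0=N^{-1/(2d)},\qquad h_1=N^{-a/(4d)},\qquad k_0=k(h_0),\qquad m=\lfloor(N-1)h_1/12\rfloor.$$
Let $\mathcal I$ be the set of units $j\ne1$ treated at time 1. Let $\hat x\in[-1,1]^{\mathcal I}$ minimize $\sum_{j\in\mathcal I}(Y_{j,1}-x_j)^2$ subject to
$$|x_j-x_l|\le\Delta(h_0)\quad\text{whenever}\quad\rho_{k_0}(j,l)\le h_0^{2k_0}+\gamma_{k_0}.$$

Partition the unit ball into $n\le C\sqrt N$ fixed cells of diameter at most $h_0$. On (4), the true vector $x_j^*=\langle u_j,v_1\rangle$ is feasible, and every pair in a common cell is constrained. So $\hat x-x^*$ is bounded by 2 and varies by at most $2\Delta(h_0)$ within a cell. Optimality gives
$$\|\hat x-x^*\|^2\le2\sum_{j\in\mathcal I}\varepsilon_{j,1}(\hat x_j-x_j^*)\le4\sum_{\text{cells }\mathcal C}\Big|\sum_{j\in\mathcal I:\,u_j\in\mathcal C}\varepsilon_{j,1}\Big|+4\Delta(h_0)\sum_{j\in\mathcal I}|\varepsilon_{j,1}|.$$
The right side does not involve the later policy. Its mean is at most $4\sqrt{nN}+4N\Delta(h_0)\le CN^{1-a/(2d)}\log^3T$.

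Average $\hat x_j$ over the $m$ neighbors selected with $k(h_1)$. Outside an event of probability $2\eta+e^{-m/4}$, the squared error is at most $2\Delta(h_1)^2+2\|\hat x-x^*\|^2/m$. The risk is therefore at most
$$C\log^3T\,\big(N^{-a^2/(2d)}+N^{-a/(4d)}\big)\le2C\log^3T\cdot N^{-\alpha^2/(50d)}.\qquad∎$$

## Appendix B. Tools for the lower bounds

From now on $Np\le T^{-b}$ for a fixed $b>0$, and $p_0=2p$. Write $\Lambda_x(y)=\exp(\langle x,y\rangle-\|x\|^2/2)$. Norms of functions of $y$ are taken in $L^2$ of the standard Gaussian measure, where $\langle\Lambda_x,\Lambda_{x'}\rangle=e^{\langle x,x'\rangle}$.

**Lemma B.1 (Extrapolation).** For $L\ge1$ and $k\ge1$, there are nodes $z_1,\dots,z_k\in[1/(2L),1/L]$ and real weights $w_l$, with $W:=\sum_l|w_l|\le(11L)^{k-1}$, such that for every vector $x$,
$$\Big\|\Lambda_x-\sum_lw_l\Lambda_{z_lx}\Big\|^2\le\sum_{n\ge k}\frac{\|x\|^{2n}}{n!}.$$

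*Proof.* Take equally spaced nodes spanning the interval, and the Lagrange weights $w_l=\prod_{l'\ne l}(1-z_{l'})/(z_l-z_{l'})$. For $k=1$, take any node and $w_1=1$. For $k\ge2$,
$$W\le\frac{(4L(k-1))^{k-1}}{(k-1)!}\le(4eL)^{k-1}.$$
Expanding the inner products shows that the squared norm equals $\sum_nr_n^2\|x\|^{2n}/n!$, where $r_n=1-\sum_lw_lz_l^n$. For $n<k$ we have $r_n=0$. For $n\ge k$, the divided-difference formula for the interpolation error gives
$$r_n=\prod_l(1-z_l)\sum_{t=0}^{n-k}\mathsf h_t(z_1,\dots,z_k),$$
where $\mathsf h_t$ is the complete homogeneous symmetric polynomial of degree $t$. If a node equals 1, then $r_n=0$. Otherwise $\sum_{t\ge0}\mathsf h_t=\prod_l(1-z_l)^{-1}$, so $0\le r_n\le1$. ∎

A *design* is the following rule for one time point. With probability $1/2$ the time is *idle*: $v=0$, and units are treated independently with probability $1/N$. The remaining probability is described by a measure $Q$ of mass $1/2$ on pairs $(v,J)$, with $\|v\|\le1$ and $J\subseteq[N]$. Units in $J$ are treated, and the others are treated independently with probability $p_0$.

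Given $U$, one observes the treated set $S$ and its outcomes. On $\{S\}\times\mathbb R^S$, the density relative to the standard Gaussian measure is
$$P_S=\tfrac12N^{-|S|}(1-\tfrac1N)^{N-|S|}+\int\mathbf 1\{J\subseteq S\}\,p_0^{|S|-|J|}(1-p_0)^{N-|S|}\Lambda_{U_Sv}\,dQ(v,J). \tag{5}$$

**Lemma B.2 (Dilution).** Two laws $P,P'$ of the form (5) have squared Hellinger distance
$$H^2(P,P')\le2\sum_SN^{|S|}\|P_S-P'_S\|^2.$$

*Proof.* Both densities are at least $N^{-|S|}/8$. Apply $(\sqrt x-\sqrt y)^2\le(x-y)^2/(4\min(x,y))$. ∎

Products of at most $T$ copies of $P$ and of $P'$ are within $\sqrt{TH^2(P,P')}$ in total variation.

We first build examples whose policies see latent variables. In an *informed experiment*, $u_j=F(\chi_j)$ for $j\ge2$ and $v_s=G(\zeta_s)$ for $s\ge2$. Here $F,G$ are fixed Borel maps, and the seeds $\chi_j,\zeta_s$ are i.i.d. uniform on $[0,1)$. Time 1 follows Assumption 1, and nobody is treated at time 2. At time $s\ge3$, units are treated independently, with probabilities in $[p_0,1]$ that are Borel functions of $(\chi_j)_j$, $\zeta_s$ and the data at time 1. The data consist of the treatments and the treated units' outcomes.

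Any design can be run in this way, provided that its marginal law of $v$ is fixed in advance. Our designs all have $\mathbb Evv^\top\succeq I/(4d)$, so Assumption 4 follows from Hoeffding's inequality.

**Lemma B.3 (Reduction to sequential policies).** Suppose two informed experiments satisfy Assumptions 2–4, have targets $\theta$ and $\theta'$, and have data laws within $1/2$ in total variation. Then every estimator has risk at least $(\theta-\theta')^2/32$ in some experiment satisfying Assumptions 1–4 and Rem. 1. The treatment-1 factors of this experiment have the same law as in one of the informed experiments. Its policy is held-out if the informed policies ignore the data at time 1.

*Proof.* We let the control outcomes carry the seeds, in a code known only to the policy.

*Encoding.* Fix a table $K:[T^3]\to[0,1)$. Give each unit and each time an independent uniform index in $[T^3]$, denoted $\ell_j$ and $\ell'_s$. Their *messages* are
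$$\big(\ell_j,\ \chi_j+K(\ell_j)\bmod1\big)\qquad\text{and}\qquad\big(\ell'_s,\ \zeta_{s+1}+K(\ell'_s)\bmod1\big).$$
Write each message as a binary sequence. Place unit $j$'s bits in the odd decimal positions of a number $x_j\in[0,1)$, and time $s$'s bits in the even positions of a number $y_s\in[0,1)$, with zeros elsewhere. Let $Y_{j,s}^{(0)}$ be $(x_j+y_s)/4$ plus an independent random sign.

This model is bilinear, with factors $(x_j,1)/2$ and $(1,y_s)/2$. One control outcome determines both messages. For each fixed $K$, the time factors have the properties in Rem. 1.

*Policy.* At time 2, use probability $p$. At time $s\ge3$, decode the unit seeds from time 2 and $\zeta_s$ from time $s-1$, and use half of the informed probabilities. If decoding is impossible, use $p$. This policy depends only on the observed history. Except with probability $Np+T2^{-N}=o(1)$, all units are in control at time 2 and some unit is in control at every time, so decoding always succeeds.

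*Comparison.* Draw the entries of $K$ i.i.d. uniform. The $N+T$ indices are distinct with probability $1-O(1/T)$. Given distinct indices, the second components of the messages are i.i.d. uniform and independent of the informed experiment.

Up to $o(1)$ in total variation, the mixture's data are therefore obtained from the informed data as follows: retain each treatment after time 2 with probability $1/2$, and fill in control outcomes from independent messages. This operation is the same for both experiments. So the two mixtures are within $3/4$ in total variation. Le Cam's two-point bound gives Bayes risk at least $(\theta-\theta')^2(1-3/4)/8$, and some fixed table attains it. ∎

## Appendix C. Proof of Thm. 3.2: The lower bound

**Step (i): Parameters.** Let $h^{2\alpha}=\mathcal E/2$. The definition of $\mathcal E$ gives $N\varphi(h)\le2/\mathcal E$. Set
$$\alpha'=\alpha+6\nu\le1-2\beta,\qquad c_1=11^{-1/(2\beta)}<\frac1{121},\qquad\delta=c_1h^{\alpha'},$$
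$$L=\frac{\delta^{1-1/\alpha'}}{11},\qquad k=\left\lceil\frac{\alpha'\log T}{2\log(1/\delta)}\right\rceil,\qquad q=Np_0=2T^{\nu-\beta}.$$
Then $L\ge c_1^{-2\beta}/11=1$ and $\delta/L\le11c_1h\le h/11$.

Take $z_l,w_l,W$ from Lem. B.1. We have $\delta^{2k}\le T^{-\alpha'}$ and $\delta^{-(k-1)}\le T^{\alpha'/2}$. The second inequality gives $W\le T^{(1-\alpha')/2}=T^{2\beta-3\nu}$. Consequently
$$q^2W\le\frac4N,\qquad Tq^4\delta^{2k}\le\frac{16}{N^2}. \tag{6}$$

**Step (ii): Two models.** Unit 1 has type $0$. Each other unit has type $0$ with probability $\varphi(h)$, and otherwise has type $+$ or $-$ with equal probability. In model $\omega\in\{+1,-1\}$, the factors are
$$u(0)=\tfrac h2\mathbf e_1+\omega\delta\mathbf e_3,\qquad u(\pm)=\pm\big(\tfrac h2\mathbf e_2+\delta\mathbf e_3\big),\qquad v_1=\mathbf e_3.$$
Thus $\theta=\omega\delta$. Every ball around $u_1$ has mass at least $\varphi(h)$. Balls of radius at least $h$ also contain $u(\omega)$, so they have mass at least $1/2$. Assumption 3 holds.

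Condition on the types, and let $x^\omega\in\{\pm\delta\}^N$ be the mean vector in model $\omega$ when $v=\mathbf e_3$. Define
$$v_l^\omega=\frac{2\delta z_l}h(\omega\mathbf e_1+\mathbf e_2).$$
This vector lies in the unit ball. It produces the mean vector $z_lx^\omega$ in *both* models.

**Step (iii): The designs.** Write $[v,J]$ for a unit point mass, and consider the signed measure
$$\Gamma_\omega=\frac1{8d}\sum_{\epsilon=\pm1}\ \sum_{l=1}^k\ \sum_{|J|\ge2}w_l(-1)^{|J|}(|J|-1)\,p_0^{|J|}\,[\epsilon v_l^\omega,J].$$
Its positive and negative parts $\Gamma_\omega^{\rm pos}$ and $\Gamma_\omega^{\rm neg}$ have masses that do not depend on $\omega$. The sum of these masses is at most
$$W\sum_{n\ge2}\frac{(n-1)q^n}{n!}\le Wq^2\le\frac14.$$

In model $\omega$, let $Q$ consist of:

- mass $1/(8d)$ on each of the $2d$ pairs $(\pm\mathbf e_a,\emptyset)$;
- the measure $\Gamma_\omega^{\rm neg}+\Gamma_{-\omega}^{\rm pos}$;
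- the remaining mass on $(0,\emptyset)$.

The design does not depend on the realized types, and $\mathbb Evv^\top\succeq I/(4d)$.

**Step (iv): Cancellation.** Let $P^\omega$ be the resulting law (5). In the difference $P^+-P^-$, only the masses on $(\pm\mathbf e_3,\emptyset)$ and the signed measure $-\Gamma_++\Gamma_-$ contribute.

If $|S|\le1$, the signed measure contributes nothing, and $\{x_S^+,-x_S^+\}=\{x_S^-,-x_S^-\}$. So $P_S^+=P_S^-$.

If $|S|\ge2$, the binomial theorem gives
$$\sum_{J\subseteq S,\ |J|\ge2}(-1)^{|J|}(|J|-1)=1.$$
Substituting in (5),
$$P_S^+-P_S^-=\frac{p_0^{|S|}(1-p_0)^{N-|S|}}{8d}\sum_{\omega,\epsilon=\pm1}\omega\Big(\Lambda_{\epsilon x_S^\omega}-\sum_lw_l\Lambda_{\epsilon z_lx_S^\omega}\Big).$$
Since $\|x_S^\omega\|^2=|S|\delta^2$, Lem. B.1 gives $\|P_S^+-P_S^-\|^2\le p_0^{2|S|}\delta^{2k}e^{|S|}$. By Lem. B.2 and (6),
$$TH^2(P^+,P^-)\le2T\delta^{2k}\sum_{n\ge2}\frac{(eq^2)^n}{n!}\le\frac C{N^2}.$$

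**Step (v): The target time.** At time 1, only the means of type-0 units differ between the models. Even if the types are revealed, the Kullback–Leibler divergence for this time is at most
$$\delta^2\big(1+N\varphi(h)\big)\le\frac{3\delta^2}{\mathcal E}\le\frac32c_1^2.$$
By Pinsker's inequality and Step (iv), the informed experiments are within $1/2$ in total variation. Lem. B.3 gives
$$\mathfrak R^{\rm ho}(\varphi)\ge\delta^2/8\ge c\,\mathcal E^{\alpha'/\alpha}.\qquad∎$$

## Appendix D. Proofs of Thms. 3.3 and 3.4: The lower bounds

Let $\mu$ be the uniform law on the unit ball. Recall that $R=\lfloor1/(2b)\rfloor$, so $2b(R+1)>1$.

**Lemma D.1 (Masking).** Let $U$ and $U'$ have rows in the unit ball. Suppose that for each $S$ with $1\le|S|\le R$ there is a matrix $M_S$ with
$$U'_S=U_SM_S,\qquad\|M_S-I\|_{\rm op}\le1/2. \tag{7}$$
Then there are designs for $U$ and $U'$, both with $v\sim\mu$ at non-idle times, whose laws satisfy $TH^2(P,P')=o(1)$, uniformly in $U$ and $U'$.

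The marginal law of $v$ is the same for all $U,U'$. This keeps the time factors independent of the unit factors and the noise. The designs below are Borel functions of the matrices $M_S$.

*Proof.* **Step (i): Matching each small set.** Apply Lem. B.1 with $L=2$ and $k=\lceil2\log T/\log\log T\rceil$. Then $W=T^{o(1)}$ and $k!=T^{2+o(1)}$. Let $X\sim\mu$, and let $w_l^+,w_l^-$ be the positive and negative parts of $w_l$. For $1\le|S|\le R$, define probability densities $g_S,g'_S$ relative to $\mu$ by
$$(1+W)\,g_S\,\mu=\mu+\sum_lw_l^-\,\mathrm{Law}(z_lX)+\sum_lw_l^+\,\mathrm{Law}(z_lM_SX),$$
$$(1+W)\,g'_S\,\mu=\mu+\sum_lw_l^-\,\mathrm{Law}(z_lX)+\sum_lw_l^+\,\mathrm{Law}(z_lM_S^{-1}X).$$
All the linear maps here have singular values in $[1/8,1]$. Hence both densities lie in $[1/B,B]$, where $B=8^d(1+W)=T^{o(1)}$.

Put $E_x=\Lambda_x-\sum_lw_l\Lambda_{z_lx}$. By (7),
$$\int\Lambda_{U_Sv}\,g_S\,d\mu-\int\Lambda_{U'_Sv}\,g'_S\,d\mu=\frac{\mathbb E\big[E_{U_SX}-E_{U'_SX}\big]}{1+W}. \tag{8}$$
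By Lem. B.1, this has norm at most $2(R^ke^R/k!)^{1/2}=T^{-1+o(1)}$. For $|S|>R$, set $g_S=g'_S=1$.

**Step (ii): Respecting the exploration floor.** Let
$$\kappa=4^{-R-2}B^{-2},\qquad\bar p=\frac{p_0}{\kappa(1-p_0)},\qquad\bar q=N\bar p\le T^{-b+o(1)}.$$
Given $v$, we want the treated set to equal $S$ with probability $\bar p^{|S|}g_S(v)$. Define $g_\emptyset(v)$ so that these probabilities sum to one. The nonempty sets have total probability at most $B(e^{\bar q}-1)=o(1)$, so $g_\emptyset\in[1/2,1]$.

We must represent this law as that of $J$ together with independent Bernoulli$(p_0)$ additions. Inverting the addition step one coordinate at a time, the required weight of $J$ is
$$(1-p_0)^{|J|-N}\,\bar p^{|J|}\sum_{S\subseteq J}(-\kappa)^{|J|-|S|}g_S(v).$$
These weights sum to one, because the addition step preserves total mass. To see that they are nonnegative, let $n=|J|$. If $n\le2R$, the inner sum is at least $B^{-1}-4^RB\kappa>0$. If $n>2R$, it equals
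$$(1-\kappa)^n+\sum_{S\subseteq J,\ |S|\le R}(-\kappa)^{n-|S|}\big(g_S(v)-1\big)\ \ge\ 2^{-n}-B\,2^n\kappa^{n/2}\ \ge\ 0.$$
This defines the design for $U$. Using $g'_S$ gives the design for $U'$.

**Step (iii): Distance.** The empty set has the same probability under both designs. For $S\ne\emptyset$, the difference $P_S-P'_S$ is $\bar p^{|S|}/2$ times the left side of (8). When $|S|>R$, its norm is at most $\bar p^{|S|}e^{|S|/2}$. Lem. B.2 gives
$$H^2(P,P')\le T^{-2+o(1)}+2\sum_{n>R}\frac{(e\bar q^2)^n}{n!}\le T^{-2+o(1)}+T^{-2b(R+1)+o(1)}=o(1/T).\qquad∎$$

When (7) fails, we use $v\sim\mu$ and $J=\emptyset$ at non-idle times in both experiments.

We also need a standard fact. The squared distance from a fixed unit vector to a uniformly random $n$-dimensional subspace of $\mathbb R^{d'}$, with $0<n<d'$, has law $\mathrm{Beta}((d'-n)/2,n/2)$. Thus
$$\mathbb P(\text{distance}\le\tau)\le C\tau^{d'-n}, \tag{9}$$
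and this bound is trivial for $n=0$.

### D.1 Proof of Thm. 3.3

In both parts, $v_1=\mathbf e_1$ and the two matrices differ only in their first row. So $M_S=I$ works whenever $1\notin S$. At time 1, only the law of $Y_{1,1}$ differs.

**Part (a).** Let the other units be uniform on $\{\mathbf e_1,\frac34\mathbf e_1\}$, and take $u_1=\mathbf e_1$ and $u_1'=\frac34\mathbf e_1$. Assumption 3 holds for every profile. Here $R=1$, and $M_{\{1\}}=\frac34I$ satisfies (7). The informed experiments are within $1/4+o(1)$ in total variation, and their targets differ by $1/4$. Apply Lem. B.3.

**Part (b).** Let $u_1$ be the center of the cube, which has norm $1/2$. Let $u_1'=u_1+\tau\mathbf e_1$, where $\tau=cN^{-(R-1)/(d-R+1)}$.

The uniform law on the cube is at most a constant multiple of $\mu$. By (9) and a union bound, for small $c$, with probability at least $0.9$ the vector $u_1$ is at distance at least $2\tau$ from the span of any $R-1$ other unit factors.

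On this event, take $S\ni1$ with $|S|\le R$. Let $y$ be the component of $u_1$ orthogonal to the other rows of $U_S$. Then
$$M_S=I+\frac{\tau\,y\,\mathbf e_1^\top}{\|y\|^2}$$
satisfies (7). By Lem. D.1, the informed experiments are within $0.1+\tau+o(1)\le1/2$ in total variation. Lem. B.3 gives risk at least $\tau^2/32$. ∎

### D.2 Lower bound in Thm. 3.4

**Step (i): Two models.** Let $u_1=\mathbf e_1$. For $j\ge2$, let
$$u_j=\big(z_j,\ (1-|z_j|)\xi_j\big),$$
where $z_j$ is uniform on $[-1,1]$ and $\xi_j$ is independent and uniform on the unit sphere of $\mathbb R^{d-1}$. For $z_j\ge0$ we have $\|u_j-u_1\|=\sqrt2(1-z_j)$. So Assumption 3 holds with $\varphi(h)=h/3$.

Put $\tau=cN^{-R/(d-R)}$ and $\delta=c'\tau/\sqrt{\log N}$, for small constants $c$ and $c'$. In model $\omega=\pm1$, take $v_1=\omega\delta\mathbf e_1$, so that $\theta=\omega\delta$.

**Step (ii): Coupling through the outcomes at time 1.** Consider a unit $j\ge2$ treated at time 1, and write $Y=Y_{j,1}$. By symmetry, $Y$ has the same law in both models. Given $Y$, the density of $z_j$ in model $\omega$ is
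$$f_\omega(z)\propto\exp(\omega\delta Yz-\delta^2z^2/2),\qquad|z|\le1,$$
and the two normalizing constants are equal. Let $F_\omega$ be its distribution function. Couple $z_j^+$ and $z_j^-$ by requiring $F_+(z_j^+)=F_-(z_j^-)$. For untreated units put $z_j^+=z_j^-$. Use the same $\xi_j$ in both models, and call the resulting matrices $U^+$ and $U^-$.

In model $\omega$, the true matrix is $U^\omega$, and an informed policy can compute $U^{-\omega}$ from the unit seeds and the data at time 1. The joint law of $U^+$, $U^-$ and the time-1 data of units $j\ge2$ is the same in both models.

Suppose $\delta(1+|Y|)\le1$. Then both densities are bounded below by a constant, and $|f_+-f_-|\le C\delta|Y|$. Integrating from the nearer endpoint gives $|F_+(z)-F_-(z)|\le C\delta|Y|(1-|z|)$. Since $F_-(z_j^-)=F_+(z_j^+)$, it follows that
$$\|u_j^+-u_j^-\|\le\sqrt2\,|z_j^+-z_j^-|\le C\delta|Y_{j,1}|\,(1-|z_j^+|). \tag{10}$$

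**Step (iii): Verifying (7).** With probability at least $0.8$, both of the following hold, the second by (9) and a union bound:

- every treated outcome at time 1 is at most $3\sqrt{\log N}$ in absolute value;
- every $\xi_j$ is at distance at least $\tau$ from the span of any $R-1$ others.

Work on this event and fix $S$ with $|S|\le R$. If $S=\{1\}$, take $M_S=I$. Otherwise, let $\Xi$ have rows $\xi_j^\top$ and let $V$ have rows $(u_j^--u_j^+)^\top/(1-|z_j^+|)$, for $j\in S\setminus\{1\}$.

The matrix $\Xi$ has full row rank. Each column of its pseudoinverse $\Xi^\dagger$ has norm equal to the reciprocal distance from the corresponding row to the span of the others. So $\|\Xi^\dagger\|_{\rm op}\le\sqrt R/\tau$. By (10), $\|V\|_{\rm op}\le C\delta\sqrt{\log N}$. Define
$$M_S=I+\begin{pmatrix}0\\ \Xi^\dagger V\end{pmatrix},$$
where the zero block is a single row. Then $\mathbf e_1^\top M_S=\mathbf e_1^\top$, and $(u_j^+)^\top M_S=(u_j^-)^\top$ for the other $j\in S$. Also $\|M_S-I\|_{\rm op}\le Cc'\le1/2$, so (7) holds.

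**Step (iv): Conclusion.** In model $\omega$, run the design that Lem. D.1 assigns to $U^\omega$ for the pair $(U^+,U^-)$. The target's own outcome at time 1 contributes at most $2\delta$ to the total variation distance. So the informed experiments are within $0.2+2\delta+o(1)\le1/2$ of each other. Lem. B.3 gives
$$\mathfrak R(\varphi)\ge\frac{\delta^2}8\ge\frac{c}{\log N}N^{-2R/(d-R)}.\qquad∎$$

## References

[1] R. Dwivedi, K. Tian, S. Tomkins, P. Klasnja, S. Murphy and D. Shah. Counterfactual inference in sequential experiments. arXiv:2202.06891.

[2] Y. Li, D. Shah, D. Song and C. L. Yu. Nearest neighbors for matrix estimation interpreted as blind regression for latent variable model. arXiv:1705.04867.

[3] R. Dwivedi et al. Doubly robust nearest neighbors in factor models. arXiv:2211.14297.

[4] T. Sadhukhan, M. Paul and R. Dwivedi. Two-sided nearest neighbors: An adaptive and minimax optimal procedure for matrix completion. arXiv:2411.12965.

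[5] Y. Cheng and R. Ge. Non-convex matrix completion against a semi-random adversary. *COLT*, 2018.

[6] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian. Semi-random matrix completion via flow-based adaptive reweighting. *NeurIPS*, 2024.

[7] H. R. Zhang, Z. Zhang, H. L. Nguyen and G. Lan. One-sided matrix completion from ultra-sparse samples. arXiv:2601.12213.

[8] S. Cao, P. Liang and G. Valiant. One-sided matrix completion from two observations per row. *ICML*, 2023.

[9] A. Moitra, W. Perry and A. S. Wein. How robust are reconstruction thresholds for community detection? *STOC*, 2016.

[10] T. Ma, K. A. Verchand, T. B. Berrett, T. Wang and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.

[11] T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39, 2011.

[12] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 2020.

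[13] L. Demanet and A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.* 19, 2019.

[14] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16, 1997.

[15] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.* 22, 2009.
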